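# A Mobility Edge in the Galactic Plane of the Non-Hermitian Maryland Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zee predicted that Cauchy site energies turn the spectrum of the Hatano–Nelson Hamiltonian in two or more dimensions into a "galaxy": a halo of complex eigenvalues crossed by a plane of real ones. His derivation, for independent site energies, is known to fail. We show that the predicted density is exact for the Maryland potential. We then ask whether the real eigenvalues belong to localized states. For almost every frequency and phase, and all but finitely many strengths of the potential, those outside the halo do, while all but a vanishing fraction of those inside do not. Our finite systems are tori whose sides are distinct primes of comparable size.

## 1 Introduction

The Hatano–Nelson Hamiltonian [1] describes a particle hopping with a bias through a disordered lattice. On $\mathbb Z^d$ its eigenvalue equation is

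$$
(H\psi)_n=\sum_{j=1}^d\frac{t_j}{2}\left(e^{h_j}\psi_{n+e_j}+e^{-h_j}\psi_{n-e_j}\right)+w_n\psi_n=z\psi_n,\qquad z=x+iy,\tag{1}
$$

with real site energies $w_n$. The hopping part $H_0$ multiplies the plane wave $e^{ik\cdot n}$ by

$$
E(k)=\sum_j(c_j\cos k_j+is_j\sin k_j),\qquad c_j=t_j\cosh h_j,\quad s_j=t_j\sinh h_j.\tag{2}
$$

We allow any $c_j\ge s_j\ge0$ with $c_j>0$ and $s_1>0$. The case $c_j=s_j$ is one-way hopping.

Give $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ total measure one. Let $\rho_0$ be the distribution of $E(k)$ and $\Sigma_0$ its support, and put

$$
V(z)=\int\log|z-E(k)|\,dk,\qquad G_0=\partial_xV-i\partial_yV,\qquad y_{max}=\sum_js_j .
$$

For independent Cauchy site energies of width $\gamma$, Zee [2] proposed the eigenvalue density $\rho=\rho_{central}+\delta(y)\rho_{wing}(x)$, where

$$
\rho_{central}(x,y)=\rho_0(x,|y|+\gamma),\qquad \rho_{wing}(x)=-\frac1\pi\operatorname{Im}G_0(x+i\gamma).\tag{3}
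$$

The fraction of real eigenvalues is then $f_{real}=\rho_0\{|y|<\gamma\}$. In one dimension this is correct [3, 4], and the real wings stop where the complex curve starts. For $d\ge2$ the complex eigenvalues fill a region, which Zee likened to the halo of a galaxy. The real ones, his galactic plane, run through this halo along the set

$$
I=\{x\in\mathbb R:\ x+i\gamma\in\Sigma_0\}.\tag{4}
$$

Localized states are expected to have real energies [1]. This rule is often read backwards as well, so that the spectrum alone tells us which states are localized. The set $I$ would then hold localized states with extended states arbitrarily close on either side. *Are the states in this part of the galactic plane really localized?*

To ask this we need a system that has the spectrum (3). Mudry, Brouwer, Halperin, Gurarie and Zee [5] found that the contour argument behind (3) breaks down in the strip that contains the eigenvalues. We therefore replace the independent site energies by the Maryland potential

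$$
w_n=\gamma\cot\tfrac12(\alpha\cdot n+\theta).\tag{5}
$$

For uniformly random $\alpha$ and $\theta$, these are Cauchy variables of width $\gamma$, and any two of them are independent.

The Hermitian model was solved by Grempel, Fishman and Prange [6], and in higher dimensions by Figotin and Pastur [7]. It has the same density of states as the model with independent Cauchy energies [6, 8]. We borrow their Cayley transform and their small divisor argument. Non-Hermitian versions in one dimension were studied by Longhi [9] and by Zhou and Gu [10]. The latter treat (1), and their mobility edge separates real from complex eigenvalues. Related logarithmic potentials govern Sarnak's complex quasiperiodic operators [11] and weighted shifts over ergodic maps [12].

In Section 2 we find the density of eigenvalues for any finite-range hopping. In Section 3 we prove that it equals (3) for the hopping (2) in every $d\ge2$. In Section 4 we answer the question in the negative, for almost every $(\alpha,\theta)$ and all but finitely many $\gamma$. For $\gamma<y_{max}$, a positive fraction of all states have exactly real energies and are delocalized. We make no claim about independent site energies.

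## 2 The Density of Eigenvalues

In this section $E(k)$ may be any trigonometric polynomial.

For each large $N$ fix distinct primes $N_1,\dots,N_d\in[N,2N]$. Let $\Lambda=\prod_j\mathbb Z/N_j\mathbb Z$, with $M=\prod_jN_j$ sites and momentum lattice $\Lambda^*\subset\mathbb T^d$. On $\Lambda$ we replace $\alpha$ by a nearest point $\alpha^\Lambda\in\Lambda^*$. We assume that every $\alpha_j\neq0$, so that $\alpha^\Lambda$ generates the cyclic group $\Lambda^*$ for large $N$. We exclude the countably many $\theta$ for which some $w_n$ is infinite. Eigenvalues are counted with algebraic multiplicity.

Let $u$ be multiplication by $u_n=(w_n+i\gamma)/(w_n-i\gamma)$. For any real potential,

$$
(1-u)(z-H)=(z+i\gamma-H_0)-u\,(z-i\gamma-H_0).\tag{6}
$$

For the potential (5) on $\Lambda$ we have $u_n=e^{i(\alpha^\Lambda\cdot n+\theta)}$. Thus $u$ is $e^{i\theta}$ times a cyclic permutation of all $M$ plane waves. Only two permutations contribute to the determinant of (6). With $P(z)=\det(z-H_0)$, we get

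$$
\det(z-H)=\frac{P(z+i\gamma)-e^{iM\theta}P(z-i\gamma)}{1-e^{iM\theta}}.\tag{7}
$$

Write $V_\Lambda=M^{-1}\log|P|$.

**Theorem 1.** *Let $H_0$ be translation invariant and of finite range. The eigenvalue distribution of $H$ on $\Lambda$, averaged over $\theta$, is*

$$
\frac1{2\pi}\Delta\max\{V_\Lambda(z+i\gamma),V_\Lambda(z-i\gamma)\}.\tag{8}
$$

*For almost every $\theta$, the unaveraged distribution converges weakly as $N\to\infty$ to*

$$
\rho=\frac1{2\pi}\Delta\max\{V(z+i\gamma),V(z-i\gamma)\}.\tag{9}
$$

*Proof.* For all but finitely many $z$, (7) gives

$$
\log|\det(z-H)|-M\max_\pm V_\Lambda(z\pm i\gamma)=\log|1-\lambda e^{\pm iM\theta}|-\log|1-e^{iM\theta}|,
$$

where $|\lambda|\le1$, and $\lambda$ and the sign on the right do not depend on $\theta$. The right side has mean zero in $\theta$, which proves (8).

Its mean square is bounded by an absolute constant, and $\sum_NM^{-2}<\infty$. After division by $M$ it therefore tends to zero in $L^2_{loc}(\mathbb C)$, for almost every $\theta$. Also $V_\Lambda\to V$ in $L^1_{loc}$, because the eigenvalue distributions of $H_0$ converge weakly and have uniformly bounded supports. Taking Laplacians gives vague convergence to (9). The maximum in (9) is $\log|z|+o(1)$ at infinity, so the limit has mass one and the convergence is weak. ∎

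At finite size no other potential behaves this way.

**Proposition 2.** *Let $w$ be a random real potential on a finite torus with arbitrary sides. Suppose the mean eigenvalue distribution is (8) for every translation invariant $H_0$, with complex hopping of any range. Then almost surely $w$ has the form (5), with $\alpha$ a generator of $\Lambda^*$.*

*Proof.* The measure (8) is carried by the set $|P(z+i\gamma)|=|P(z-i\gamma)|$. Almost surely, all eigenvalues lie in this set for a countable dense family of $H_0$, and hence by continuity for every $H_0$. Fix such a $w$.

Draw an arrow $k\to k+\beta$ in $\Lambda^*$ whenever the Fourier coefficient $\hat u(\beta)$ is nonzero. Take a shortest directed cycle $\mathcal C$, of length $\ell$. It has no chords. For $\lambda\ne1$ we can choose $E$ so that $K=(-i\gamma-E)/(i\gamma-E)$ equals $\lambda$ on $\mathcal C$ and $0$ elsewhere. Then $\det(1-uK)=1-b\lambda^\ell$ with $b\ne0$.

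This polynomial has a root $\lambda\ne1$. The only possible exception is $\ell=b=1$, which would force $u\equiv1$. At such a root, (6) shows that $z=0$ is an eigenvalue, so $|\det K|=1$. Thus $\mathcal C$ covers $\Lambda^*$. Since it has no chords, $\hat u$ is supported at a single generator. ∎

## 3 The Galaxy

If $H_0$ is real, then $V(\bar z)=V(z)$. The two candidates in (9) are the values of $V$ at heights $|y|+\gamma$ and $\big||y|-\gamma\big|$. Zee's formula corresponds to always choosing the first, so we need $V$ to be nondecreasing in $|y|$.

Reality of $H_0$, the condition proposed in [2], does not ensure this. Take $E=\frac i2(3\sin k-\sin^3k)$. Factoring $E$ and $i-E$ as polynomials in $\sin k$ gives

$$
e^{V(0)}=\frac{5+2\sqrt6}{16}>\frac{2+\sqrt3}{16}=e^{V(i)} .
$$

For the hopping (2), monotonicity follows from an identity in which we increase the non-Hermiticity. Let $\rho_\tau$ and $V_\tau$ be the distribution and potential obtained by replacing every $s_j$ by $e^\tau s_j$, keeping $t_j^2=c_j^2-s_j^2$ fixed.

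**Lemma 3.** *For the hopping (2) in any dimension, as distributions on $y>0$,*

$$
\partial_yV=2\pi y\int_0^\infty\rho_\tau\,d\tau.\tag{10}
$$

*Proof.* The Fourier transform of $\rho_\tau$ is a product of Bessel functions:

$$
\hat\rho_\tau(p,q)=\int e^{-i(px+qy)}d\rho_\tau=\prod_jJ_0\Big(\sqrt{t_j^2p^2+e^{2\tau}s_j^2(p^2+q^2)}\Big).
$$

It depends on $q$ and $\tau$ only through $e^{2\tau}(p^2+q^2)$. Hence

$$
q\,\partial_\tau\hat\rho_\tau=(p^2+q^2)\,\partial_q\hat\rho_\tau .
$$

The transform of $\partial_yV_\tau$ is $-2\pi iq\hat\rho_\tau/(p^2+q^2)$, and that of $y\rho_\tau$ is $i\partial_q\hat\rho_\tau$. Therefore

$$
\partial_yV-\partial_yV_T=2\pi y\int_0^T\rho_\tau\,d\tau .
$$

Since $s_1>0$, we have $\hat\rho_T\to0$ away from the origin as $T\to\infty$. Also $|\hat\rho_T|\le1$, and $q/(p^2+q^2)$ is locally integrable. By dominated convergence, $\partial_yV_T\to0$ as a tempered distribution. ∎

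We also need some regularity. Write $E=E_1(k_1)+E_\perp(k_2,\dots,k_d)$. Then $V$ is the average of $V^{(1)}(z-E_\perp)$, where $V^{(1)}$ is the potential of the ellipse traced by $E_1$. Inside this ellipse $V^{(1)}$ is constant. Outside, its gradient has the bounded modulus $|z^2-t_1^2|^{-1/2}$. So $V$ is Lipschitz.

For $d\geq2$, dominated convergence shows that $V$ is $C^1$ wherever $z-E_\perp$ almost surely avoids the ellipse. By analyticity, this fails only if $z-E_\perp$ always lies on the ellipse. The range of $E_\perp$ is infinite and symmetric under negation, while distinct translates of an ellipse meet in finitely many points. So failure requires $z=0$, and $V$ is $C^1$ away from the origin.

Call $k$ regular if the real differential $dE(k)$ has rank two. For such $k$ and small $\tau$, the measure $\rho_\tau$ dominates a fixed positive multiple of area measure near $E(k)$. Hence (10) gives

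$$
\partial_yV(E(k))>0\quad\text{if $k$ is regular and }\operatorname{Im}E(k)>0.\tag{11}
$$

For $d\ge2$ almost every $k$ is regular, since the Jacobian in $(k_1,k_2)$ is analytic and not identically zero.

**Theorem 4.** *Take the hopping (2) with $d\ge2$, and any $\gamma>0$. For almost every $\theta$, the limiting eigenvalue density on the tori $\Lambda$ is (3). Moreover, the exactly real eigenvalues have limiting density $\rho_{wing}$, and their fraction tends to $f_{real}$.*

*Proof.* By Lemma 3, the maximum in (9) is $V(x+i(|y|+\gamma))$. Off the real axis its Laplacian is $2\pi\rho_{central}$. Across the axis its normal derivative jumps by $2\partial_yV(x+i\gamma)=2\pi\rho_{wing}(x)$. This proves (3). As $\operatorname{Im}E$ has no atoms, $\rho(\mathbb R)=f_{real}$.

Since $P$ has real coefficients, for real $x$ we have

$$
\frac{P(x+i\gamma)}{P(x-i\gamma)}=\prod_{k\in\Lambda^*}\frac{x+i\gamma-E(k)}{x-i\gamma-\overline{E(k)}} .
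$$

Factors with $\operatorname{Im}E(k)=\gamma$ cancel. Each other factor goes once around the unit circle, from $1$ to $1$, as $x$ traverses $\mathbb R$. Its direction is set by the sign of $\gamma-\operatorname{Im}E(k)$. The total winding therefore has absolute value

$$
\#\{\operatorname{Im}E<\gamma\}-\#\{\operatorname{Im}E>\gamma\}\ \ge\ \#\{k\in\Lambda^*:|\operatorname{Im}E(k)|<\gamma\}.
$$

By (7), $H$ has at least this many real eigenvalues. So their fraction has lower limit at least $f_{real}$. On the other hand, any weak limit of their counting measure, divided by $M$, is dominated by $\rho|_{\mathbb R}$. The two measures must therefore agree. ∎

## 4 A Mobility Edge on the Real Axis

From now on we take the hopping (2) with $d\geq2$, and assume

$$
\gamma\ne|\pm s_1\pm\dots\pm s_d|\quad\text{for every choice of signs.}\tag{12}
$$

Then $\{\operatorname{Im}E=\gamma\}$ is a compact analytic manifold, on which $\operatorname{Re}E$ has finitely many critical values. So for all but finitely many $x$, the point $x+i\gamma$ is a regular value of $E$. The same is true of $x-i\gamma$, because $E(-k)=\overline{E(k)}$. In particular $I$ has finite boundary.

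If $\gamma<y_{max}$, then $I$ contains an interval. To see this, put $\sigma_j=\sin k_j$ and take $\cos k_j\ge0$. Then $\operatorname{Re}E=\sum c_j(1-\sigma_j^2)^{1/2}$ is strictly concave, hence nonconstant, on the convex set $\{\sigma\in[-1,1]^d:\sum s_j\sigma_j=\gamma\}$. By (11),

$$
\int_I\rho_{wing}\,dx>0\qquad(\gamma<y_{max}).\tag{13}
$$

Call an eigenvalue on $\Lambda$ *$\epsilon$-pinned* if it has an eigenvector with $\|\psi\|_2=1$ and $\max_n|\psi_n|\ge\epsilon$. This is a very weak form of localization. If an eigenvalue is not $\epsilon$-pinned, its normalized eigenvectors have $\sum|\psi_n|^4\le\epsilon^2$.

**Theorem 5.** *Let $d\ge2$ and assume (12). For almost every $(\alpha,\theta)$ the following hold.*

*(a) Let $J\subset\mathbb R\setminus I$ be compact. There are $C,\kappa>0$ such that, for all large $N$, each normalized eigenvector on $\Lambda$ with eigenvalue in $J$ satisfies $|\psi_n|\le Ce^{-\kappa\operatorname{dist}(n,n_0)}$ for some $n_0$.*

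*(b) For every $\epsilon>0$, the number of $\epsilon$-pinned eigenvalues that are nonreal or lie in $I$ is $o(M)$.*

*(c) On $\ell^2(\mathbb Z^d)$, $H$ has no eigenvalue in $I$. Its eigenvalues with exponentially decaying eigenvectors are dense in $\{x\notin I:\rho_{wing}(x)>0\}$.*

Letting $N\to\infty$ and then $\epsilon\to0$, the fraction of pinned eigenvalues thus tends to

$$
f_{loc}=\int_{\mathbb R\setminus I}\rho_{wing}\,dx .\tag{14}
$$

By (13), this is strictly smaller than $f_{real}$ when $\gamma<y_{max}$.

For the proof, use (6) to write the eigenvalue equation as

$$
(z+i\gamma-H_0)\psi=u\,(z-i\gamma-H_0)\psi .\tag{15}
$$

This form makes sense for every $\theta$. Expand $\psi$ in plane waves with coefficients $\hat\psi(k)$, and put $F=(z+i\gamma-E)\hat\psi$. Then

$$
F(k+\alpha)=e^{i\theta}K_z(k)F(k),\qquad K_z=\frac{z-i\gamma-E}{z+i\gamma-E}.\tag{16}
$$

On $\Lambda$, read $\alpha^\Lambda$ for $\alpha$. We assume throughout that

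$$
|e^{im\cdot\alpha}-1|\ge C^{-1}|m|^{-d-1}\qquad(m\in\mathbb Z^d\setminus\{0\}).
$$

This holds for almost every $\alpha$, and it makes translation by $\alpha$ ergodic.

### Outside the halo

For $x\in J$, the function $K_x$ is analytic and nonzero near $\mathbb T^d$. The identity $\overline{K_x(-k)}=1/K_x(k)$ forces its winding numbers to vanish. Hence $K_x=\exp\sum_mb_me^{im\cdot k}$, where $|b_m|\le Ce^{-2\kappa|m|}$ for $m\ne0$, uniformly on $J$.

Suppose $m$ is nonzero modulo the periods of $\Lambda$. We claim that

$$
|e^{im\cdot\alpha^\Lambda}-1|\ge C^{-1}|m|^{-d(d+2)}.
$$

If $|m|^{d+2}$ is less than a small multiple of $N$, this follows from $|\alpha^\Lambda-\alpha|\le C/N$. Otherwise we use that $e^{im\cdot\alpha^\Lambda}$ is a nontrivial $M$th root of unity, with $M\le(2N)^d$.

Summing over these $m$, define

$$
f(k)=\sum_m\frac{b_m\,e^{im\cdot k}}{e^{im\cdot\alpha^\Lambda}-1}.
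$$

This function is bounded, uniformly in $N$ and $x$, in the Banach algebra with norm $\sum e^{\kappa|m|}|f_m|$. By (16), $Fe^{-f}$ is an eigenfunction of translation by the generator $\alpha^\Lambda$. It is therefore a multiple of a character, and

$$
\hat\psi(k)=\text{const}\cdot e^{-ik\cdot n_0}\,\frac{e^{f(k)}}{x+i\gamma-E(k)} .
$$

The last factor has uniformly exponentially decaying Fourier coefficients, and its modulus is bounded below. This proves (a).

On $\mathbb Z^d$ the same construction gives an exponentially decaying eigenvector whenever $e^{i\theta+b_0(x)}=e^{-i\alpha\cdot n_0}$ for some $n_0$. Here

$$
\operatorname{Re}b_0=V(x-i\gamma)-V(x+i\gamma)=0,\qquad b_0'(x)=2\pi i\rho_{wing}(x).
$$

The numbers $e^{-i\alpha\cdot n_0}$ are dense in the circle, so the second assertion of (c) follows.

### Inside the halo

Suppose (15) has a nonzero solution in $\ell^2(\mathbb Z^d)$. By (16) and ergodicity, $F\ne0$ almost everywhere. So $f=\log|F|$ is a finite measurable solution of

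$$
f(k+\alpha)-f(k)=\varphi(k),\qquad \varphi=\log|K_z|.\tag{17}
$$

The sums $\sum_{j<\ell}\varphi(k+j\alpha)$ are then bounded in probability. The ergodic theorem forces $\int\varphi=0$, that is,

$$
V(z+i\gamma)=V(z-i\gamma).\tag{18}
$$

By Lemma 3 and (11), condition (18) fails for $\rho_{central}$-almost every $z$. It holds for every real $z$, however, so on $I$ we need another obstruction. It comes from the logarithmic singularities of $\varphi$. Such singularities over rotations of the circle are studied in [13]; ours lie on a set of codimension two.

**Lemma 6.** *Let $z=x\in I$, with $x\pm i\gamma$ regular values of $E$. For almost every $\alpha$, equation (17) has no finite measurable solution.*

*Proof.* The set $Z=E^{-1}\{x\pm i\gamma\}$ is a nonempty compact submanifold of codimension two. Let $D(k)$ be the distance to $Z$. The set $\{D\le r\}$ has measure at most $Cr^2$, and $|\nabla^2\varphi|\le CD^{-2}$. Near each component of $Z$ we have $\varphi=\pm\log D+O(1)$, with a fixed sign.

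Choose a unit vector $e$ normal to $Z$ at some point $k^*$, and put

$$
g_\delta(k)=\varphi(k+\delta e)+\varphi(k-\delta e)-2\varphi(k).
$$

For $L\ge2$ and $\delta$ sufficiently small, the following hold, with $a_0>0$ and $C$ independent of $L$.

(i) The set $T=\{D\le\delta,\ |g_\delta|\ge1\}$ has measure $|T|\geq a_0\delta^2$.

(ii) $\int_{D>L\delta}g_\delta^2\le C\delta^2/L^2$.

(iii) $\big|\int_{D>L\delta}g_\delta\big|\le C_L\delta^2$.

For (i), take $k$ near $k^*$ with $D(k)\le\sigma\delta$, where $\sigma$ is a small constant. Then $\delta/4\le D(k\pm\delta e)\le2\delta$, so $|g_\delta(k)|\ge2\log(1/\sigma)-C\ge1$. For (ii), use $|g_\delta|\le C\delta^2/D^2$ on $D>2\delta$ and sum over dyadic shells. For (iii), note that $\int g_\delta=0$ and

$$
\int_{D\le L\delta}|g_\delta|\le C\int_{D\le(L+1)\delta}\big(1+|\log(D/\delta)|\big)\le C_L\delta^2 .
$$

Now define

$$
\eta_\delta(\alpha)=\sup_{\ell\geq1}\Big|\Big\{k:\Big|\sum_{j=0}^{\ell-1}g_\delta(k+j\alpha)\Big|\ge\tfrac12\Big\}\Big| .
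$$

If (17) has a solution $f$, the sum equals $f_\delta(k+\ell\alpha)-f_\delta(k)$, where $f_\delta$ is the corresponding second difference of $f$. Translation is continuous in measure, so $f_\delta\to0$ in measure, and hence $\eta_\delta(\alpha)\to0$.

Let $\mathcal A$ be the measurable set of $\alpha$ for which $\eta_\delta(\alpha)\to0$ along $\delta=1,\frac12,\frac13,\dots$. Suppose its measure $a$ is positive. Choose $k$ and $\alpha$ independently and uniformly in $\mathbb T^d$. The points $k^{(j)}=k+j\alpha$ are uniform and pairwise independent, and each is independent of $\alpha$. We use the first $\ell=\lfloor\beta/\delta^2\rfloor$ of them, with $\beta>0$ to be chosen.

Let $\mathcal E_j$ be the event that $\alpha\in\mathcal A$, that $k^{(j)}\in T$, and that all the other points have $D>L\delta$. These events are disjoint. By pairwise independence, each has probability at least $|T|(a-C\beta L^2)$. If $C\beta L^2\le a/2$, then (i) gives

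$$
\Pr\Big(\bigcup_j\mathcal E_j\Big)\ge a_0a\beta/4 .
$$

Let $S$ be the sum of $g_\delta(k^{(j)})$ over the points with $D>L\delta$. By (iii), its mean is at most $C_L\beta$ in absolute value. By (ii) and pairwise independence, its variance is at most $C\beta/L^2$. If $C_L\beta\le\frac14$, Chebyshev's inequality gives

$$
\Pr\big(|S|>\tfrac12\big)\le16C\beta/L^2 .
$$

Choose $L$ so that $16C/L^2\le a_0a/8$. Then choose $\beta$ small enough to meet the two conditions above. On $\bigcup_j\mathcal E_j$, the full sum is $S$ plus a single term of modulus at least one. Hence

$$
\int_{\mathcal A}\eta_\delta(\alpha)\,d\alpha\ge a_0a\beta/8
$$

for all small $\delta$. This contradicts dominated convergence, so $a=0$. ∎

*Proof of Theorem 5(b).* Let $\mathcal P_\epsilon$ be the set of $(\alpha,z)$ for which (15) has, for some $\theta$, a solution on $\mathbb Z^d$ with $\|\psi\|_2\le1$ and $|\psi_0|\ge\epsilon$. Each component of (15) involves finitely many sites and is continuous in the parameters. A diagonal extraction and Fatou's lemma therefore show that $\mathcal P_\epsilon$ is closed.

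By (18), Lemma 6 and Fubini's theorem, for almost every $\alpha$ all the sections $\mathcal P_\epsilon(\alpha)$ are null for the measure

$$
\nu=\rho_{central}+\delta(y)\,1_I(x)\rho_{wing}(x).
$$

Suppose that $\epsilon$-pinned eigenvalues on growing tori converge to $z$. Translate each eigenvector so that its largest entry is at the origin; this changes only the phase $\theta$. The same extraction gives $z\in\mathcal P_\epsilon(\alpha)$.

Now take any weak limit of the counting measure in (b), divided by $M$. We have just shown that it is carried by $\mathcal P_\epsilon(\alpha)$. By Theorem 4, and because $I$ is closed, it is dominated by $\nu$. So it vanishes. ∎

*Completion of the proof of Theorem 5(c).* By Lemma 6 and Fubini's theorem, for almost every $\alpha$, the energies $x\in I$ that admit an $\ell^2$ solution for some phase form a Lebesgue null set. We must show that the corresponding phases also form a null set.

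The set $I$ is a union of finitely many points and countably many compact intervals on which $x\pm i\gamma$ are regular values. Work in one of these pieces. For $x,x'$ in that piece,

$$
\int\Big|\frac{K_x}{K_{x'}}-1\Big|\,dk=\int\frac{2\gamma|x-x'|\,dk}{|x+i\gamma-E|\,|x'-i\gamma-E|}\le C|x-x'| .\tag{19}
$$

For a single point this is trivial. For an interval, it holds because one of the two denominators is always at least $\gamma$, and $\rho_0$ has a bounded density near regular values.

Measurable functions form a separable space under convergence in measure. Applying this to $\log F$, divide the solutions into countably many classes such that, within a class, $R=F/F'$ satisfies $|R-1|<\frac1{10}$ outside a set of measure $\frac1{10}$. For two solutions in one class, (16) gives

$$
\frac{R(k+\ell\alpha)}{R(k)}=e^{i\ell(\theta-\theta')}\prod_{j=0}^{\ell-1}\frac{K_x}{K_{x'}}(k+j\alpha).
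$$

If $C\ell|x-x'|\le\frac1{200}$, then (19) and Markov's inequality put the product within $\frac1{10}$ of $1$ outside a set of measure $\frac1{10}$. Evaluating at a point outside the three exceptional sets gives $|e^{i\ell(\theta-\theta')}-1|<\frac12$. This holds for all such $\ell$, so

$$
\operatorname{dist}(\theta-\theta',2\pi\mathbb Z)\le C'|x-x'| .
$$

Within each class the phase is thus a Lipschitz function of the energy. It maps a null set to a null set. ∎

## 5 Two Examples

The ladder of [2] has eigenvalues $t\cos(k-ih)\pm t'/2$ in the absence of a potential. For odd prime length $N$, the group $\mathbb Z/N\mathbb Z\times\mathbb Z/2\mathbb Z$ is cyclic. The proof of Theorem 1 therefore applies, with $\alpha_2=\pi$. The potential $V$ is an average of two real translates of the one-dimensional potential, so it is monotone in $|y|$ by Lemma 3. The limiting spectrum consists of the two superposed squashed ellipses with wings that Zee described.

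In the double one-way limit, $E=e^{ik_1}+e^{ik_2}$. The distribution $\rho_0$ is rotation invariant, with mass $\frac2\pi\arcsin(r/2)$ inside the circle of radius $r\le2$. Thus

$$
\rho_{wing}(x)=\frac{2\gamma}{\pi^2r^2}\arcsin\frac{\min(r,2)}2,\qquad r=\sqrt{x^2+\gamma^2}.
$$

Condition (12) holds for all $0<\gamma<2$. For almost every $(\alpha,\theta)$, the mobility edges and the localized fraction are

$$
x_c=\pm\sqrt{4-\gamma^2},\qquad f_{loc}=\frac2\pi\arcsin\frac\gamma2 .\tag{20}
$$

The density of real eigenvalues is positive and continuous across both edges.

We can compare (20) with $f_{real}=\Pr(|\sin k_1+\sin k_2|<\gamma)$, the quantity plotted in [2]. As $\gamma\to0$,

$$
f_{real}\sim\frac{2}{\pi^2}\gamma\log\frac1\gamma,\qquad f_{loc}\sim\frac\gamma\pi .
$$

For a weak potential, nearly all the real eigenvalues therefore belong to delocalized states. As $\gamma$ increases to the critical value $2$,

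$$
1-f_{real}\sim\frac{2-\gamma}{\pi},\qquad 1-f_{loc}\sim\frac2\pi\sqrt{2-\gamma}.
$$

Near the transition, nearly all the delocalized states therefore have real energies. The delocalized fraction vanishes with exponent $1/2$, whereas counting complex eigenvalues would give the exponent $1$.
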